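# FULLY DYNAMIC HIERARCHICAL CLUSTERING WITH COMPETITIVE RECOURSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchy built on a changing similarity graph must be revised from time to time, and the amount of revision that is needed depends on the update sequence. Existing dynamic algorithms for Dasgupta cost do not relate their changes to this amount. We give an online algorithm that comes within a polylogarithmic factor of it on every sequence. Consider an arbitrary weighted graph on at most $N$ vertices that undergoes $Q$ updates, each with a cost budget $B_t$. Our algorithm maintains an explicit hierarchy of expected cost $O(\sqrt{\log N})B_t$ after every update. This factor matches the best known static approximation. The algorithm relocates $\widetilde O(N+Q+R^\star)$ points in expectation, where $R^\star$ is the fewest relocations of any offline sequence of hierarchies that meets the budgets. It takes polynomial time per update and assumes neither sparsity nor regularity. Randomization is necessary for such a bound. For randomly ordered streams and a randomly chosen window size, we obtain an $O(\sqrt{\log N})$ approximation over a sliding window with polylogarithmic amortized recourse, for arbitrary polynomially bounded similarities.

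## 1 INTRODUCTION

Dasgupta (2016) evaluates a hierarchy by multiplying the weight of each similar pair by the size of the cluster in which the pair is separated. The best known polynomial-time approximation is $O(\sqrt{\log n})$ (Charikar & Chatziafratis, 2017). It rests on the sparsest-cut algorithm of Arora et al. (2009).

When points arrive and leave, a good hierarchy should also be stable. Our starting point is the local-repair algorithm of Anonymous (2027), which maintains an $O(\rho)$ approximation from a $\rho$-approximate balanced-cut oracle. Its work is bounded by the sizes of the subtrees that it chooses to rebuild, and these sizes are controlled only under a regularity condition. The same paper exhibits a sequence on which the algorithm repeatedly rebuilds the whole tree, although moving two points per update would keep the tree optimal. Other sequences do require large changes, since one new vertex can be similar to many scattered points. This raises the question that we answer: can an online algorithm change its hierarchy little more than is necessary for the sequence it actually receives?

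We first consider flat clustering. Bhattacharya et al. (2023) developed this comparison, called competitive recourse, for packing and covering constraints. Buchbinder et al. (2025) applied it to center-based clustering, where recourse counts changes to the centers. Relaxations of Dasgupta cost involve triangle inequalities and semidefinite constraints, which fall outside that framework.

For graph partitioning, dynamic tree decompositions approximate cuts with small update time (Goranci et al., 2021; 2026), but their changes are not compared with an offline solution. Online balanced partitioning (Avin et al., 2020) does make such a comparison, for one flat partition and for the sum of communication and migration costs. Published polylogarithmic ratios cover perfectly partitionable requests and requests on a ring (Henzinger et al., 2021; Räcke et al., 2023; Basiak et al., 2026). Our problem requires nested partitions of arbitrary graphs and a separate cost guarantee at every time. It also requires the cost factor to stay at $\sqrt{\log N}$.

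Other dynamic hierarchical methods rearrange subtrees locally (Monath et al., 2019) or maintain approximate linkage merges (Yu et al., 2025). They have no worst-case guarantee for Dasgupta cost. We know of no earlier competitive recourse bound for this objective.

Our method draws on several existing ideas. Following the conditional expectation of the offline solution is the posterior-matching principle of Kesselheim et al. (2026). We replace that expectation by a defensive forecast (Vovk et al., 2005; Foster & Hart, 2021), computed from an expected variational inequality (Zhang et al., 2025). One subroutine adapts online matrix prediction (Hazan et al., 2012; Christiano, 2014). For a fixed metric, our rounding yields a single-scale separation theorem of the kind proved by Arora et al. (2008; 2009). Gaussian concentration of local maxima was used for this purpose by Rothvoss (2016). The difficulty here is to make such a rounding stable while the metric changes.

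### 1.1 Our Contributions

We measure recourse by the number of points that must be removed and reinserted to turn one hierarchy into the next. The algorithm maintains a solution of a semidefinite relaxation and rounds each cluster size separately. At each size, a vertex receives a soft maximum of the Gaussian projections of nearby vertices. When the temperature equals the noise variance, every vertex has constant total influence on these scores in expectation. We then add corrections that absorb small fluctuations of the scores. The movement that remains is bounded by a linear function of the changes in the relaxed solution. Finally, we choose the relaxed solution so that this linear function is paid for by the offline sequence.

The results are as follows.

- **Competitive recourse (Theorem 3.7).** The expected cost is $O(\sqrt{\log N})$ times the budget after every update. The expected recourse is $\widetilde O(N+Q+R^\star)$. A smaller cost factor in polynomial time would improve the best static approximation, because one can try all budgets on a single graph.
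- **Sliding windows (Theorem 4.1).** On randomly ordered streams, with a random window size, the algorithm needs no externally supplied budgets. It achieves an $O(\sqrt{\log N})$ approximation with polylogarithmic amortized recourse.
- **Necessity of randomization (Theorem C.1).** A deterministic $\alpha$-approximate algorithm can be forced to relocate $\Omega(\sqrt{N/\alpha})$ points per update, while an offline $2$-approximation relocates at most one on average.

The guarantees hold in expectation against an oblivious adversary. The update time is polynomial, and we do not claim that it is sublinear. We have not optimized constants or the logarithmic exponents in the recourse bound.

## 2 PRELIMINARIES

Let $G_1,\dots,G_Q$ be graphs with nonnegative edge weights $w_t$ and at most $N$ vertices each. The first graph is arbitrary. Each later update inserts or deletes one vertex with its incident edges, or changes any set of edge weights. The sequence is fixed in advance and revealed online.

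We take $N$ to be a known, sufficiently large power of two. Each active vertex occupies a slot in $V=[N]$, and free slots have no edges. Put $L=\ln N$. The notation $\widetilde O$ hides fixed powers of $L$. We use real arithmetic and count solving an explicit convex program of polynomial size as polynomial time. The function $\mathrm{clip}_s$ truncates its argument to $[-s,s]$.

A hierarchy $T$ is a rooted full binary tree whose leaves are the active vertices. Write $s_T(u,v)$ for the size of its smallest cluster containing $u$ and $v$. Then

$$\mathrm{cost}_G(T)=\sum_{\{u,v\}}w(u,v)\,s_T(u,v),$$

and $\mathrm{OPT}(G)$ is the minimum cost. To define the *relocation recourse* $\mathrm{rel}(T,T')$, first restrict both trees to their common leaves. It is the least number of further leaves whose removal makes the trees equal. Rebuilding a subtree with $s$ leaves has relocation recourse at most $s$.

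We use a variant of the spreading-metric relaxation of Charikar & Chatziafratis (2017). Let $\mathcal M$ be the convex set of pseudometrics $d:V^2\to[0,1]$ for which the matrix $(1-d(u,v))_{u,v}$ is positive semidefinite. The *scales* are $k=1,2,4,\dots,N/2$. A *relaxed hierarchy* is a tuple $\mathbf d=(d^k)_k$ of members of $\mathcal M$ such that

$$\sum_u\bigl(1-d^k(u,v)\bigr)\le 2k\qquad\text{for all }v,k. \tag{1}$$

Its cost is $\sum_{\{u,v\}}w(u,v)\bigl(1+\sum_k k\,d^k(u,v)\bigr)$, and $\mathrm{SDP}(G)$ is the minimum of this cost. Update $t$ comes with a budget $B_t\ge \mathrm{SDP}(G_t)$, also fixed in advance. Let $K_t$ be the convex set of relaxed hierarchies of cost at most $B_t$ on $G_t$.

For $\delta,\delta'\in\mathcal M$, let $\mathrm{dist}(\delta,\delta')$ be the least size of a set $Z$ such that they agree on $(V\setminus Z)^2$. A *comparator* is a random sequence of relaxed hierarchies $\boldsymbol\delta_t$, independent of the algorithm, with $\mathbb E\boldsymbol\delta_t\in K_t$. Its *length* is $\mathbb E\sum_{t,k}\mathrm{dist}(\delta^k_{t-1},\delta^k_t)$, where $\boldsymbol\delta_0=\boldsymbol\delta_1$.

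**Lemma 2.1.** *Suppose $\mathrm{cost}_{G_t}(T^\star_t)\le B_t$ for all $t$, and let $R^\star=\sum_{t\ge2}\mathrm{rel}(T^\star_{t-1},T^\star_t)$. There is a comparator of length $O((Q+R^\star)L)$. Moreover, $\mathrm{SDP}(G)\le\mathrm{OPT}(G)$.*

*Proof.* For each scale, choose $\theta$ uniformly from $\{k,\dots,2k-1\}$, once for the whole sequence. Partition the active vertices into the maximal clusters of $T_t^\star$ of size at most $\theta$, and make each free slot a singleton. Let $\delta_t^k$ be zero within parts and one between parts. It belongs to $\mathcal M$ and satisfies (1). For $s=s_{T_t^\star}(u,v)$,

$$1+\sum_k k\,\mathbb E\delta_t^k(u,v)=1+\sum_k\min\{k,\max\{0,s-k\}\}=s.$$

This proves both cost claims.

The offline sequence can be realized by at most $2R^\star+Q$ single-leaf insertions and deletions. Consider one such operation, on a leaf $x$, and the tree that contains $x$. A pair avoiding $x$ changes status only if its lowest common ancestor is an ancestor of $x$ of size $\theta+1$. One endpoint of the pair then lies in the child of that ancestor that avoids $x$. Over all ancestors of size at most $2k$, these children have total size at most $2k$. Each ancestor has size $\theta+1$ with probability at most $1/k$. Counting $x$ itself, the operation contributes at most $3$ per scale in expectation. □

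## 3 COMPETITIVE HIERARCHICAL CLUSTERING

Two issues must be addressed. Rounding must not amplify the movement of one vertex into the movement of many. In addition, the relaxed solution may fluctuate even while the offline solution stands still, and the hierarchy must not follow every fluctuation.

Sections 3.1 and 3.2 treat a single scale. They describe a procedure that reads an arbitrary sequence $d_1,d_2,\dots\in\mathcal M$, starting from the metric $d_0$ with all off-diagonal entries one. Section 3.3 combines the scales, and Section 3.4 chooses the metrics. Throughout,

$$c_0=10^{-8},\qquad r_0=c_0/L.$$

### 3.1 Vectors That Rarely Change

Unit vectors $x_v\in\mathbb R^{2N}$ are *consistent* with $d$ if $|1-\langle x_u,x_v\rangle-d(u,v)|\le r_0$ for all $u,v$.

**Lemma 3.1.** *A deterministic online procedure maintains vectors consistent with $d_t$ in polynomial time per step. In step $t$ it changes $U_t$ vectors and outputs a matrix $\Theta_t$ with polynomially bounded entries. For every sequence $\delta_t\in\mathcal M$,*

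$$\sum_tU_t\le\widetilde O\Bigl(N+\sum_t\mathrm{dist}(\delta_{t-1},\delta_t)\Bigr)+\sum_t\langle\Theta_t,d_t-\delta_t\rangle.$$

The proof is in Appendix A.

### 3.2 Local Stability of Gaussian Scores

Given consistent $x,d$ and a vector $g\in\mathbb R^{2N}$, put $y_g(a)=\mathrm{clip}_1(\sqrt{r_0}\langle g,x_a\rangle)$ and define

$$\phi_g(v)=r_0\ln\sum_a e^{(y_g(a)-d(v,a))/r_0},\qquad P_0^g(v,a)=e^{(y_g(a)-d(v,a)-\phi_g(v))/r_0}.$$

We have $|\phi_g|\le2$. By the triangle inequality, $\phi_g$ is $1$-Lipschitz with respect to $d$. Each row of $P^g_0$ is a probability distribution, and column $a$ measures the influence of $a$ on the scores.

At initialization, we draw a set $\Omega$ of $N^5$ independent standard Gaussian vectors.

**Lemma 3.2.** *With probability at least $1-e^{-N}$, the set $\Omega$ is good, meaning that the following hold for all consistent $x,d$.*

1. *For every $a$, the average of $\sum_vP_0^g(v,a)$ over $g\in\Omega$ is at most $9$.*
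2. *If $d(u,v)\ge1/2$, then $|\phi_g(u)-\phi_g(v)|\le0.04\sqrt{r_0}$ for at most a quarter of $\Omega$.*

*Proof.* First fix $x,d$ and let $g$ be standard Gaussian. Clipping has an effect with probability at most $2Ne^{-1/(2r_0)}\le N^{-3}$. We therefore omit it, at an additive error $o(1)$ in both claims.

Let $\tilde d(v,a)=\frac12\|x_v-x_a\|^2$, and define $\tilde P$ like $P_0^g$ with $\tilde d$ in place of $d$. Consistency gives $P_0^g\le e^2\tilde P$. Let $p_a$ be the density of $\mathcal N(x_a,r_0I)$. Expanding the square shows that $\tilde P(v,a)$ equals $p_a/\sum_bp_b$ evaluated at $x_v+\sqrt{r_0}g$. Hence

$$\mathbb E\tilde P(v,a)=\int\frac{p_vp_a}{\sum_bp_b}. \tag{2}$$

This symmetry is a form of the Nishimori identity (Nishimori, 2001). Summing (2) over $v$ gives $1$, so $\mathbb E\sum_vP_0^g(v,a)\le e^2$.

Equation (2) also gives $\mathbb E\tilde P(v,a)\le\int\sqrt{p_vp_a}=e^{-\tilde d(v,a)/(4r_0)}$. Splitting at distance $8r_0L$, we obtain $\mathbb E\sum_a\tilde P(v,a)\tilde d(v,a)\le8c_0+2/N$.

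The function $R_v(g)=\phi_g(v)/\sqrt{r_0}-\langle g,x_v\rangle$ has gradient $\sum_aP_0^g(v,a)(x_a-x_v)$. The Gaussian Poincaré inequality and convexity give

$$\mathrm{Var}\,R_v\le\mathbb E\|\nabla R_v\|^2\le2e^2(8c_0+2/N)\le140c_0.$$

Thus $|R_v-\mathbb ER_v|\le0.02$ except with probability $0.004$. If $d(u,v)\ge1/2$, then $\langle g,x_u-x_v\rangle$ has standard deviation at least $0.9$. It lies in a given interval of length $0.2$ with probability at most $0.09$. Therefore

$$\Pr\bigl[|\phi_g(u)-\phi_g(v)|\le0.06\sqrt{r_0}\bigr]\le0.1+o(1).$$

It remains to pass to $\Omega$, with clipping restored. Let $\chi$ be the piecewise linear function that equals one on $[-0.04,0.04]$ and vanishes outside $[-0.06,0.06]$. The quantities $P_0^g(v,a)$ and $\chi((\phi_g(u)-\phi_g(v))/\sqrt{r_0})$ lie in $[0,1]$. They are $\mathrm{poly}(N)(1+\|g\|)$-Lipschitz in the $O(N^2)$ bounded coordinates of $(x,d)$. Apply Hoeffding's inequality on a net of size $e^{O(N^2L)}$, together with the Gaussian tail bound for $\|g\|>N$. With the stated probability, all empirical averages are within $1/N$ of their expectations. Both claims follow. □

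The scores $\phi_g$ may still oscillate. We will replace them by nearby scores whose movement has the following form. The *state* $\sigma$ consists of everything the single-scale procedure stores. For a matrix $\Lambda$, put $\|\Lambda\|=\max_v\sum_u(|\Lambda(u,v)|+|\Lambda(v,u)|)$.

**Definition 3.3.** Consider a step from state $\sigma$ with metric $d$ to state $\sigma'$ with metric $d'$, in which $U$ vectors change. A quantity $X$ is *hedged* if every such step satisfies

$$X\le\Phi(\sigma)-\Phi(\sigma')+\langle\Lambda(\sigma),d'-d\rangle+\mu(U+1).$$

Here $|\Phi|=\widetilde O(N)$, $\|\Lambda\|=\widetilde O(1)$, $\mu=\widetilde O(1)$ is a fixed number, and $\Lambda$ is computable in polynomial time.

The essential requirement is that $\Lambda$ depends only on the old state. If $d_t$ were the conditional expectation of an unknown offline solution, the expected linear term would be paid for by the movement of that solution.

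**Lemma 3.4.** *Given a good $\Omega$, a deterministic polynomial-time procedure maintains scores $f_g:V\to\mathbb R$ for all $g\in\Omega$ with these properties.*

1. *Each $f_g$ is $3$-Lipschitz with respect to the current metric.*
2. *$|f_g(v)-\phi_g(v)|\le r_0$ for all $v$.*
3. *The movement $|\Omega|^{-1}\sum_g\sum_v|f'_g(v)-f_g(v)|$ is hedged.*

The construction and its proof are in Appendix B.

### 3.3 From Scores to Global Cost

We run one copy of the procedure for each scale. At initialization, choose $g_k\in\Omega$ and $\tau_k\in[0,1)$ uniformly and independently for all $k$. These choices affect only the output tree. With $\omega=0.03\sqrt{r_0}$, give each slot the labels

$$\ell_k(v)=\bigl\lfloor f^k_{g_k}(v)/\omega+\tau_k\bigr\rfloor.$$

Write the labels of an active vertex in fixed-length binary, from the largest scale to the smallest, and append its slot number. The hierarchy $T$ is the compressed binary trie of these strings. Its height is $O(\log N\log\log N)$. The restriction of $T$ to a set of leaves depends only on their strings. Relocation recourse is therefore at most the number of label changes.

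**Lemma 3.5.** *Fix a good $\Omega$ and states whose metrics form a relaxed hierarchy $\mathbf d$. Over the choices $g_k,\tau_k$, every pair of active vertices satisfies*

$$\mathbb E\,s_T(u,v)=O(\sqrt L)\Bigl(1+\sum_kk\,d^k(u,v)\Bigr).$$

*Proof.* The random shift and Lemma 3.4 give $\Pr[\ell_k(u)\ne\ell_k(v)]\le3d^k(u,v)/\omega$. Equal labels imply that the two values of $\phi$ differ by at most $\omega+2r_0\le0.04\sqrt{r_0}$. So slots at distance at least $1/2$ share a label with probability at most $1/4$.

Let $C_k$ be the set of slots that share the labels of $v$ at all scales at least $k$, with $C_N=V$. For a slot $a$, let $2^ik$ be the smallest scale at least $k$ at which its distance to $v$ is below $1/2$. If there is none, set $2^ik=N$. By (1), at most $4\cdot2^ik$ slots have a given $i$. Each of them lies in $C_k$ with probability at most $4^{-i}$. Hence $\mathbb E|C_k|\le8k$.

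Considering the largest scale that separates $u$ from $v$ gives

$$s_T(u,v)\le|C_1|+\sum_k\mathbf 1\{\ell_k(u)\ne\ell_k(v)\}\,|C_{2k}|.$$

The two factors in each summand are independent, and $1/\omega=O(\sqrt L)$. □

### 3.4 Processing an Update

Let $\Lambda$ and $\mu$ be those of the hedged movement in Lemma 3.4. For a candidate $\mathbf d\in K_t$, simulate one step at every scale, from the current state $\sigma^k$ to a state $\sigma'^k$. Let $\Theta^k$ be the output of Lemma 3.1 in that simulation, and define

$$F_t(\mathbf d)=\bigl(\Lambda(\sigma^k)-\Lambda(\sigma'^k)+\mu\Theta^k\bigr)_k.$$

This map need not be continuous. Let $A=\mathrm{poly}(N)$ be an integer bounding its Euclidean norm and the diameter of $K_t$.

**Algorithm 1** Update$(G_t,B_t)$

1. Find a point $\mathbf d^{(1)}\in K_t$.
2. For $i=1,\dots,A^4$, let $\mathbf d^{(i+1)}$ be the Euclidean projection of $\mathbf d^{(i)}-A^{-2}F_t(\mathbf d^{(i)})$ onto $K_t$.
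3. Choose $\mathbf d_t$ uniformly from the first $A^4$ iterates, and commit its simulated step.
4. Recompute the labels. Insert or delete the updated vertex, and reinsert every vertex whose string changed.

**Lemma 3.6.** *Conditional on the past, every $\boldsymbol\delta\in K_t$ satisfies $\mathbb E\langle F_t(\mathbf d_t),\mathbf d_t-\boldsymbol\delta\rangle\le1$.*

*Proof.* Projection does not increase the distance to $\boldsymbol\delta$, so

$$\|\mathbf d^{(i+1)}-\boldsymbol\delta\|_2^2\le\|\mathbf d^{(i)}-\boldsymbol\delta\|_2^2-2A^{-2}\langle F_t(\mathbf d^{(i)}),\mathbf d^{(i)}-\boldsymbol\delta\rangle+A^{-2}.$$

Sum over $i$ and use $\|\mathbf d^{(1)}-\boldsymbol\delta\|_2\le A$. □

### 3.5 Approximation and Recourse

**Theorem 3.7.** *Algorithm 1 takes polynomial time per update and maintains an explicit hierarchy with*

$$\mathbb E\,\mathrm{cost}_{G_t}(T_t)=O(\sqrt{\log N})\,B_t\qquad\text{for every }t.$$

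*If a comparator of length $\mathcal R$ exists, the expected total relocation recourse is $\widetilde O(N+Q+\mathcal R)$. In particular, every sequence of hierarchies with $\mathrm{cost}_{G_t}(T_t^\star)\le B_t$ satisfies*

$$\mathbb E\sum_{t\ge2}\mathrm{rel}(T_{t-1},T_t)\le(\log N)^{O(1)}\Bigl(N+Q+\sum_{t\ge2}\mathrm{rel}(T^\star_{t-1},T^\star_t)\Bigr).$$

*Proof.* Every hierarchy costs at most $NB_t$, and every update has recourse at most $N$. The event that $\Omega$ is not good is therefore negligible, and we fix a good $\Omega$. The states are independent of $g_k,\tau_k$, and $\mathbf d_t\in K_t$. Lemma 3.5 gives the cost bound.

Fix one scale, write $\Lambda_t=\Lambda(\sigma_t)$, and let $R=\sum_t\mathrm{dist}(\delta_{t-1},\delta_t)$. Summation by parts gives

$$\begin{aligned}\sum_t\langle\Lambda_{t-1},d_t-d_{t-1}\rangle={}&\langle\Lambda_Q,d_Q-\delta_Q\rangle-\langle\Lambda_0,d_0-\delta_0\rangle+\sum_t\langle\Lambda_{t-1},\delta_t-\delta_{t-1}\rangle\\&+\sum_t\langle\Lambda_{t-1}-\Lambda_t,d_t-\delta_t\rangle.\end{aligned}$$

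Since $|\langle\Lambda,\delta-\delta'\rangle|\le\|\Lambda\|\,\mathrm{dist}(\delta,\delta')$, the first line on the right is $\widetilde O(N+R)$. By Lemmas 3.4 and 3.1, the total movement at this scale is at most

$$\widetilde O(N+Q+R)+\sum_t\langle\Lambda_{t-1}-\Lambda_t+\mu\Theta_t,\;d_t-\delta_t\rangle.$$

Summed over scales, the last term is $\sum_t\langle F_t(\mathbf d_t),\mathbf d_t-\boldsymbol\delta_t\rangle$. The comparator is independent of the algorithm, so in expectation we may replace $\boldsymbol\delta_t$ by its mean, which lies in $K_t$. Lemma 3.6 bounds the result by $Q$.

Finally, a score that moves by $a$ changes its label with probability at most $a/\omega$. This proves the recourse bound, and Lemma 2.1 gives the last statement. □

**Corollary 3.8.** *Fix $\beta\ge1$, and suppose an estimate in $[\mathrm{OPT}(G_t),\rho\,\mathrm{OPT}(G_t)]$ is available at each time. There is an algorithm with expected approximation ratio $O(\beta\rho\sqrt{\log N})$ and expected recourse $\widetilde O(N+Q+R^\star)$, where $R^\star$ is the least recourse of an offline $\beta$-approximate sequence. With no oracle, ratio $O(\beta\log N)$ is achievable in polynomial time.*

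*Proof.* Let $B_t$ be $\beta$ times the estimate. Lemma 2.1 and Theorem 3.7 give $\mathrm{SDP}\le\mathrm{OPT}=O(\sqrt{\log N})\,\mathrm{SDP}$, which supplies an estimate with $\rho=O(\sqrt{\log N})$. □

The output of the local-repair algorithm is itself an offline sequence. Taking $\beta$ to be its approximation ratio, our recourse is within a polylogarithmic factor of $N+Q$ plus the total size of the subtrees that it rebuilds.

## 4 SLIDING WINDOWS

Anonymous (2027) evaluates local repair on sliding windows. For randomly ordered data, Theorem 3.7 yields an absolute recourse bound in this setting.

Let $p_1,p_2,\dots$ be an exchangeable stream, such as an independent sample or a random ordering of a fixed dataset. The similarity is an arbitrary symmetric function with values in $\{0\}\cup[1,w_{\max}]$. The first window consists of $h$ points. Each *round* deletes the oldest point and inserts the next one.

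**Theorem 4.1.** *Let $n$ be a large power of two, and choose $h$ uniformly from $\{n+1,\dots,2n\}$. Run Algorithm 1 with $N=4n$ and $B_t=3\,\mathrm{SDP}(G_t)$ for $q$ rounds, where $q$ is a positive multiple of $n$. For every stream and every $h$, the expected cost at each time is $O(\sqrt{\log n})\,\mathrm{OPT}(G_t)$. In expectation over the stream, $h$ and the algorithm, the recourse per round is $\widetilde O(\log(2w_{\max}))$.*

*Proof.* The cost bound follows from Theorem 3.7. For the recourse, we construct a comparator from the stream.

Partition the rounds into blocks of length $n$, and consider their dyadic sub-blocks. All graphs in a block of $s$ rounds contain a *core* of $h-s$ consecutive points and lie within a *hull* of $h+s$ consecutive points. Call the block *bad* if $\mathrm{SDP}(\text{hull})>3\,\mathrm{SDP}(\text{core})$.

The value $\mathrm{SDP}$ is monotone under adding vertices, and it lies in $\{0\}\cup[1,N^3w_{\max}]$. Thus $1+\mathrm{SDP}$ at least doubles from the core to the hull of a bad block. Put $\Psi(m)=\mathbb E\log_2(1+\mathrm{SDP}(p_1,\dots,p_m))$. By exchangeability, a block is bad with probability at most $\Psi(h+s)-\Psi(h-s)$. The average of this bound over $h$ is at most $2s\Psi(3n)/n$. There are $q/s$ blocks of length $s$, so the expected number of bad blocks is $O((q/n)\Psi(3n)\log n)$.

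Split bad blocks recursively. On a block that is not bad, use an optimal relaxed hierarchy for its hull, restricted to the active points, with free slots at distance one from all others. This solution meets the budgets, and each update changes it at one slot. On a bad single round, use separate optimal solutions for its two graphs.

The number of solutions used is at most $q/n$ plus the number of bad blocks. A switch between solutions adds at most $N$ per scale to the length. The expected length is therefore $\widetilde O(q\log(2w_{\max}))$, and Theorem 3.7 applies. □

## 5 CONCLUSION

We have shown that an online hierarchy can stay within the best known static factor of any feasible cost budgets while relocating nearly as few points as the best offline sequence. No structural condition on the graph or the updates is required. It remains open whether the cost bound can hold with high probability, and whether the running time can also be made proportional to the offline recourse.

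## A MAINTAINING CONSISTENT VECTORS

This appendix proves Lemma 3.1. Here and in Appendix B, we use $\mathrm{kl}(p,p')=p\ln(p/p')-p+p'$, which satisfies

$$\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2,\qquad p'-p=p\ln(p'/p)+\mathrm{kl}(p,p'). \tag{3}$$

**The procedure.** Set $\varepsilon=r_0/3$, $\eta=\varepsilon/4$, $b=\lceil64\ln(2N)/\varepsilon^2\rceil$, and $M=bN/2$. The procedure works in phases of $M$ *corrections*. A phase has $2N$ indices, called copies, and each slot $v$ has a current copy $\bar v$. It starts with fresh copies and a $2N\times 2N$ matrix $S=0$, and maintains

$$Y=\arg\min\{\mathrm{tr}(Y\ln Y)+\eta\langle S,Y\rangle:\;Y\succeq0,\ \mathrm{diag}(Y)=\mathbf 1\}.$$

In step $t$, we repeat the following while some pair has $|Y_{\bar u\bar v}-(1-d_t(u,v))|>\varepsilon$. Let $\iota\in\{\pm1\}$ be the sign of this difference, and add $\iota$ to $S_{\bar u\bar v}$. This is one correction. A copy that has taken part in $b$ corrections is replaced by an unused copy. At most $2M/b=N$ replacements occur in a phase.

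At the end of the step, if $x_v$ is farther than $\varepsilon$ from row $\bar v$ of $Y^{1/2}$, we reset it to that row. The resulting inner products have error at most $3\varepsilon=r_0$, as required.

**Stability.** The minimizer $Y$ is positive definite. By first-order optimality, the objective at any feasible $Y'$ exceeds its minimum by $\mathrm{tr}(Y'\ln Y'-Y'\ln Y-Y'+Y)$. Expanding in the two eigenbases and using (3), this is at least $\|Y'^{1/2}-Y^{1/2}\|_F^2$. Adding the two such inequalities for minimizers $Y,Y'$ associated with $S,S'$ gives

$$2\|Y'^{1/2}-Y^{1/2}\|_F^2\le\eta\langle S'-S,Y-Y'\rangle. \tag{4}$$

Over any $m$ corrections in a phase, $Y^{1/2}$ therefore moves by squared Frobenius distance at most $\eta m$. Its rows are unit vectors. So if one correction changes the corrected entry by $a$, then (4) gives $a^2\le\eta|a|$, and $|a|\le\eta$.

**Resets.** We use the Rademacher–Menshov dyadic argument. The interval of corrections between two consecutive resets of one copy splits into $O(\log M)$ dyadic intervals. The squared displacements of its row over these intervals sum to $\Omega(\varepsilon^2/\log M)$. Over all rows and all dyadic intervals, the squared displacements sum to $O(\eta M\log M)$. Including the first reset of each copy, a phase thus has $\widetilde O(N)$ resets. If $C$ is the total number of corrections, then

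$$\sum_tU_t\le\lambda(N+C)\qquad\text{for a fixed }\lambda=\widetilde O(1). \tag{5}$$

**Corrections.** Consider a phase with $m$ corrections and any feasible $Y^\star$. Induction on the corrections shows that $\sum\iota Y_{\bar u\bar v}$, with each entry evaluated just after its correction, is at most $\sum\iota Y^\star_{\bar u\bar v}+2N\ln(2N)/\eta$. This is the standard be-the-leader inequality for a regularizer with range $[0,2N\ln(2N)]$. Evaluating just before each correction instead gives

$$\sum\iota\,(Y_{\bar u\bar v}-Y^\star_{\bar u\bar v})\le\eta m+2N\ln(2N)/\eta\le\varepsilon(m+M)/4. \tag{6}$$

Let $R=\sum_t\mathrm{dist}(\delta_{t-1},\delta_t)$. Vector families with equal Gram matrices are isometric. We can therefore realize the matrices $1-\delta_t$ by unit vectors in one Hilbert space, with only $R$ vector changes in total. Give each copy the vector that its slot has when the copy becomes current, and give unused copies arbitrary unit vectors. Let $Y^\star$ be their Gram matrix in each phase.

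Each vector change invalidates at most one copy. Hence $Y^\star_{\bar u\bar v}=1-\delta_t(u,v)$ in all but $bR$ corrections, and the error in those is at most $2$. Let $E_t=\sum\iota\,e_ue_v^{\mathsf T}$, summed over the corrections of step $t$. Summing (6) over phases gives

$$\varepsilon C\le\sum\iota\bigl(Y_{\bar u\bar v}-1+d_t(u,v)\bigr)\le\frac{\varepsilon C}2+\frac{\varepsilon M}4+2bR+\sum_t\langle E_t,d_t-\delta_t\rangle.$$

Together with (5), this proves the inequality of the lemma for $\Theta_t=2\lambda E_t/\varepsilon$.

Finally, a complete phase cannot lie within one step. Otherwise we could build $Y^\star$ from $d_t$ itself, and (6) would give $\varepsilon M\le\varepsilon M/2$. Each step therefore has at most $2M$ corrections, which bounds its time and the entries of $\Theta_t$. □

## B ABSORBING FLUCTUATIONS OF THE SCORES

This appendix proves Lemma 3.4. We consider one step, mark new values by primes, and write $\Delta X=X'-X$. We suppress $g$, and call a quantity hedged when its average over $\Omega$ is hedged. A quantity is *predictable* if it is computed from the old state.

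Anything bounded above by a hedged quantity is hedged. So is a sum of $\widetilde O(1)$ hedged quantities with nonnegative $\widetilde O(1)$ coefficients. All estimates below are uniform in the levels $i,j$. None uses induction on the level, so the logarithmic factors do not compound.

### B.1 Balanced Kernels

Let $\gamma=12L$ and $r_j=r_0\gamma^{-j}$. Let $J=O(L)$ be the least positive integer with $r_J\le1/N$. For $1\le j\le J$, let $P_j$ minimize

$$\mathcal F_j(P,d)=\langle P,d\rangle+r_j\sum_{v,a}P(v,a)\ln P(v,a)+r_jL\sum_am_a\ln m_a$$

over row-stochastic matrices, where $m_a=\sum_vP(v,a)$. The optimality conditions give

$$P_j(v,a)=\frac{\zeta_ae^{-d(v,a)/r_j}}{Z_v},\qquad\zeta_a=m_a^{-L}, \tag{7}$$

where $Z_v$ normalizes row $v$.

**Lemma B.1.** *For $j\ge1$, every column sum of $P_j$ is at most $e^2$, and $P_j(v,a)\le N^3e^{-d(v,a)/r_j}$.*

*Proof.* Put $\pi_v=\zeta_vZ_v\ge\zeta_v^2$. The matrix $\pi_vP_j(v,a)$ is symmetric, so $m_a=\sum_vP_j(a,v)\pi_a/\pi_v$.

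Where $\pi$ is smallest, $m_a\le1$ and hence $\zeta_a\ge1$. Thus $\pi\ge1$ everywhere. Where $\pi$ is largest, $m_a\ge1$ and hence $\zeta_a\le1$. Thus $\pi_{\max}\le Z_a\le N\sqrt{\pi_{\max}}$.

It follows that $\zeta\le N$, $Z\le N^2$, and $\zeta=\pi/Z\ge N^{-2}$. Both claims now follow from (7) and $Z_v\ge\zeta_v$. □

For $j\ge0$, let $\kappa_j(v)=\sum_a\mathrm{kl}(P_j(v,a),P'_j(v,a))$. For $j\ge1$, call a pair $(v,c)$ *far* at level $j$ if $\max\{d(v,c),d'(v,c)\}>r_{j-1}$, and *near* otherwise.

**Lemma B.2.** *The following quantities are hedged.*

(a) *$r_j\sum_v\kappa_j(v)$, for $j\ge0$.*

(b) *$\sum_v\alpha(v)\Delta\phi(v)$, for predictable $|\alpha|\le1$.*

(c) *$\sum_{v,a}hP_j\ln(P_j'/P_j)$, for $j\ge0$ and a predictable array $|h|\le r_j$.*

(d) *$\sum_{(v,c)\text{ far}}P_j(v,c)\max\{d(v,c),d'(v,c)\}$, for $j\ge1$.*

*Proof.* First take $j=0$, and put $\mathcal E(v,a)=d(v,a)-y(a)$. For predictable $|q|\le1$, the sum $\sum qP_0\Delta\mathcal E$ is hedged. Indeed, Lemma 3.2 bounds the norm of the coefficient of $\Delta d$ by $10$, and the contribution of $\Delta y$ by $18U$. We also have

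$$r_0\ln\frac{P_0'(v,a)}{P_0(v,a)}=-\Delta\mathcal E(v,a)-\Delta\phi(v),\qquad r_0\kappa_0(v)=\Delta\phi(v)+\sum_aP_0(v,a)\Delta\mathcal E(v,a).$$

The second identity proves (a), with potential $-\sum_v\phi(v)$, and then (b). The first identity gives (c).

Now take $j\ge1$ and drop the subscript. Let $\mathcal D=\sum_v\kappa(v)+L\sum_a\mathrm{kl}(m_a,m'_a)$ and $\Phi(d)=\min_P\mathcal F(P,d)\in[-rNL,0]$. Optimality of $P'$ gives

$$r\mathcal D=\mathcal F(P,d')-\mathcal F(P',d')=\Phi(d)-\Phi(d')+\langle P,\Delta d\rangle.$$

So $r\mathcal D$ is hedged, which proves (a).

For (c), let $\mathsf R$ and $\mathsf C$ replace each entry of an array by its $P$-weighted row average and column average, respectively. Both are projections of norm one in the maximum norm. If $\mathsf Rq=0$, then (7) gives

$$\sum qP\ln(P'/P)=-\frac1r\sum qP\,\Delta d-L\sum_a(\mathsf Cq)_a\,m_a\ln(m'_a/m_a).$$

Applying (3) to both logarithms, we obtain

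$$\langle(I+L\mathsf C)q,\Delta P\rangle\le-\frac1r\sum qP\,\Delta d+\|q\|_\infty\mathcal D. \tag{8}$$

Set $\theta=L/(L+1)$ and

$$\bar h=(I-\theta\mathsf{RC})^{-1}\mathsf R(I-\theta\mathsf C)h,\qquad q=(I-\theta\mathsf C)(h-\bar h).$$

The Neumann series shows that $\bar h$ is constant on rows and that $\|q\|_\infty=O(Lr)$. Direct substitution gives $\mathsf Rq=0$ and $(I+L\mathsf C)q=h-\bar h$. Since $\langle\bar h,\Delta P\rangle=0$, inequality (8) shows that $\langle h,\Delta P\rangle$ is hedged. By (3), it differs from the sum in (c) by at most $r\sum_v\kappa(v)$.

For (d), the entries with $P(v,c)<N^{-2}$ contribute at most $1$. Every other pair has $d(v,c)\le5Lr$ by Lemma B.1. If such a pair is far, then $d'(v,c)>12Lr$, and

$$\ln(P/P')\ge d'/r-5L\ge d'/(2r)+1.$$

Hence $Pd'\le2r\,\mathrm{kl}(P,P')$ at this entry, and (a) applies. □

### B.2 Products of Kernels

For $0\le i<j\le J$, consider $W(v;a,c)=P_i(v,a)P_j(v,c)$. It satisfies $\sum_{a,c}\mathrm{kl}(W,W')=\kappa_i(v)+\kappa_j(v)$. Writing $\epsilon=|\sqrt{W'}-\sqrt W|$, we have $|\Delta W|\le2\sqrt W\epsilon+\epsilon^2$. Together with (3), this gives the entrywise bound

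$$|\Delta W|\,|z|\le\frac{Wz^2}{4s}+6s\,\mathrm{kl}(W,W')\qquad\text{for }|z|\le2s. \tag{9}$$

Put $D_{vc}(a)=d(v,a)-d(c,a)$, so that $|D_{vc}|\le d(v,c)$.

**Lemma B.3.** *For $i<j$, the following quantities are hedged.*

(a) *$\sum h\,\Delta W$, for predictable $|h|\le r_j$.*

(b) *$s^{-1}\sum W\bigl(\pm\Delta(\psi^2)-\frac12(\Delta\psi)^2\bigr)$, for either sign, whenever $\psi$ is an array computed from the state with $|\psi|\le s\le r_{j-1}$.*

(c) *$r_j^{-1}\sum W(v;a,c)(\Delta D_{vc}(a))^2$, summed over all $a$ and over pairs $(v,c)$ near at level $j$.*

*Proof.* By (3), the sum in (a) is at most

$$\sum hW\ln(P_i'/P_i)+\sum hW\ln(P_j'/P_j)+r_j\sum_v(\kappa_i(v)+\kappa_j(v)).$$

Sum out $c$ in the first term and $a$ in the second, and apply Lemma B.2.

For (b), write

$$\sum W\Delta(\psi^2)=\Delta\Bigl(\sum W\psi^2\Bigr)-\sum\psi^2\Delta W-\sum\Delta W\,\Delta(\psi^2),$$

and divide by $s$. The first term is the change of a potential bounded by $sN$. The second is hedged with either sign by (a), because $\psi^2/s\le\gamma r_j$. Since $|\Delta(\psi^2)|\le2s|\Delta\psi|$, inequality (9) bounds the third in absolute value by $\sum W(\Delta\psi)^2/(2s)+12s\sum_v(\kappa_i+\kappa_j)$. This proves (b).

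For (c), take $s=r_{j-1}$ and $\psi=\mathrm{clip}_s(D)$, and use

$$\tfrac12(\Delta\psi)^2=\bigl[\Delta(\psi^2)-\tfrac12(\Delta\psi)^2\bigr]-2\psi\,\Delta D-2\psi(\Delta\psi-\Delta D).$$

Multiply by $W/s$ and sum. The bracket is hedged by (b). The second term is a predictable linear function of $\Delta d$, with norm $O(1)$ by the column bounds of Lemmas 3.2 and B.1. The last term vanishes on near pairs. On far pairs, $|\Delta\psi-\Delta D|\le2\max\{d(v,c),d'(v,c)\}$, so Lemma B.2(d) applies. Thus $s^{-1}\sum W(\Delta\psi)^2$ is hedged. Since $\Delta\psi=\Delta D$ on near pairs, (c) follows. □

### B.3 The Corrected Scores

For $1\le j\le J$, put $W_j(v;a,c)=P_{j-1}(v,a)P_j(v,c)$ and $s_j=r_j/J$. For each $g$, the state stores arrays $z_j:V^2\to[-s_j,s_j]$, initially zero. The score is

$$f(v)=\phi(v)+\sum_{j=1}^J\langle W_j(v),z_j\rangle.$$

Clearly $|f-\phi|\le r_0$. Changing the exponents of a softmax distribution by at most $t$ changes the distribution by at most $t$ in $\ell_1$. Hence $\|W_j(u)-W_j(v)\|_1\le2d(u,v)/r_j$, and $f$ is $3$-Lipschitz for any admissible arrays. This proves the first two claims of Lemma 3.4.

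In a step, let

$$\xi(v)=\Delta\phi(v)+\sum_j\langle\Delta W_j(v),z_j\rangle$$

be the change in $f$ that would occur if the arrays were left alone. We decompose this change by level and subtract it from the arrays as far as their bounds allow:

$$\nabla_1(a,c)=\xi(c),\qquad\nabla_j(a,c)=\xi(c)-\xi(a)\quad(j\ge2),\qquad z'_j=\mathrm{clip}_{s_j}(z_j-\nabla_j).$$

Define $H_j(t)=\min\{|t|,t^2/r_j\}$.

**Lemma B.4.** *For every $j\ge1$, the sum $\sum_{v,a,c}W_j(v;a,c)H_j(\nabla_j(a,c))$ is hedged.*

*Proof.* Let $\nu_i(v)=\|\Delta P_i(v,\cdot)\|_1$. Pinsker's inequality gives $\nu_i^2\le2\kappa_i$.

For $j=1$, we have $1/r_1=\widetilde O(1)$ and bounded column sums, so it suffices to show that $\sum_v\xi(v)^2$ is hedged. We have $|\xi|\le|\Delta\phi|+2\sum_ir_i\nu_i$. The sum $\sum_v(\Delta\phi)^2=\Delta(\sum_v\phi^2)-2\sum_v\phi\,\Delta\phi$ is hedged by Lemma B.2(b). The square of the other term is handled by Cauchy–Schwarz and Lemma B.2(a).

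For $j\ge2$, we have

$$H_j(\xi(c)-\xi(a))\le4H_j(\xi(v)-\xi(c))+4\gamma H_{j-1}(\xi(v)-\xi(a)).$$

It therefore suffices to prove, for every $j\ge1$, that

$$\sum_{v,c}P_j(v,c)\,H_j(\xi(v)-\xi(c))\quad\text{is hedged.} \tag{10}$$

The function $\xi$ is the difference of a $3$-Lipschitz function for $d'$ and a $3$-Lipschitz function for $d$. Hence $|\xi(v)-\xi(c)|\le6\max\{d(v,c),d'(v,c)\}$, and Lemma B.2(d) covers the far pairs.

For near pairs, we need an elementary estimate. Let $p,p'$ be distributions on a finite set, let $\lambda,\lambda'$ be functions bounded in absolute value by $\theta\le2$, and let $|z|\le1$. Let $\Gamma(p,\lambda)$ denote either $\ln\mathbb E_pe^\lambda$ or $\mathbb E_p[ze^\lambda]/\mathbb E_pe^\lambda-\mathbb E_pz$. Then

$$|\Gamma(p',\lambda')-\Gamma(p,\lambda)|=O\bigl(\theta\|p'-p\|_1+\mathbb E_p|\lambda'-\lambda|\bigr). \tag{11}$$

To see this, put $q=e^\lambda-1=O(\theta)$. The two expressions equal

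$$\ln(1+\mathbb E_pq)\qquad\text{and}\qquad\frac{\mathbb E_p[zq]-\mathbb E_pz\,\mathbb E_pq}{1+\mathbb E_pq},$$

where $1+\mathbb E_pq\ge e^{-2}$. Both $\mathbb E_pq$ and $\mathbb E_p[zq]$ change by at most the right side of (11). The value $\mathbb E_pz$ changes by at most $\|p'-p\|_1$, and it is multiplied by $O(\theta)$.

Fix a near pair $(v,c)$ and write $D=D_{vc}$, so that $|D|,|D'|\le r_{j-1}$. The quantity $\xi(c)-\xi(v)$ has three kinds of terms.

- The score difference is $\phi(c)-\phi(v)=r_0\ln\mathbb E_{P_0(v,\cdot)}e^{D/r_0}$. Estimate (11) bounds its change, with $\theta=r_{j-1}/r_0$.
- For $1\le i<j$, the distribution $W_i(c)$ is proportional to $W_i(v)e^\lambda$, where $\lambda(a,a')=D(a)/r_{i-1}+D(a')/r_i$. Estimate (11) bounds the change in $\langle W_i(c)-W_i(v),z_i\rangle$ with $z_i$ held fixed, using $\theta=2r_{j-1}/r_i$ and $z=z_i/r_i$.
- For $i\ge j$, we use $|\langle\Delta W_i,z_i\rangle|\le r_i(\nu_{i-1}+\nu_i)$ at $v$ and at $c$ separately.

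Adding these bounds gives

$$|\xi(v)-\xi(c)|=O\Bigl(\sum_{i<j}\mathbb E_{a\sim P_i(v,\cdot)}|\Delta D(a)|+\sum_{i=0}^J\min\{r_i,r_{j-1}\}\bigl(\nu_i(v)+\nu_i(c)\bigr)\Bigr).$$

Square this bound, multiply by $P_j(v,c)/r_j$, and sum over near pairs. Cauchy–Schwarz separates the terms at the cost of a factor $O(J)$. The first group is hedged by Lemma B.3(c). For the second group, use $\min\{r_i,r_{j-1}\}^2/r_j\le\gamma r_i$, the column bound for $P_j$, and Lemma B.2(a). This proves (10). □

*Proof of the movement bound in Lemma 3.4.* Let $o_j=\Delta z_j+\nabla_j$ be the part of $\nabla_j$ that the array fails to absorb. The levels telescope:

$$\sum_j\langle W_j(v),\nabla_j\rangle=\sum_cP_J(v,c)\xi(c).$$

Since $\Delta f(v)=\xi(v)+\sum_j\langle W'_j(v),\Delta z_j\rangle$, we obtain

$$\Delta f(v)=\sum_cP_J(v,c)\bigl(\xi(v)-\xi(c)\bigr)+\sum_j\langle\Delta W_j(v),\Delta z_j\rangle+\sum_j\langle W_j(v),o_j\rangle. \tag{12}$$

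We show that the absolute value of each term, summed over $v$, is hedged.

For the first term, use $|t|\le H_J(t)+r_J$, together with (10) and $Nr_J\le1$.

For the second term, $|\Delta z_j|\le\min\{|\nabla_j|,2s_j\}$ gives

$$\frac{(\Delta z_j)^2}{s_j}\le\frac{|\Delta z_j|\,|\nabla_j|}{s_j}\le2J\,H_j(\nabla_j). \tag{13}$$

Apply (9) with $s=s_j$, followed by Lemmas B.4 and B.2(a).

For the third term, an entry of $o_j$ is nonzero only if $|z'_j|=s_j$, and its sign is then opposite to that of $z'_j$. Therefore

$$|o_j|=-\frac{z'_jo_j}{s_j}=-\frac{\Delta(z_j^2)+(\Delta z_j)^2}{2s_j}-\frac{\Delta z_j\,\nabla_j}{s_j}-\frac{z_j\nabla_j}{s_j}.$$

Multiply by $W_j$ and sum. The first part is hedged by Lemma B.3(b). The second is hedged by (13) and Lemma B.4. The last equals $\sum_c\alpha(c)\xi(c)$ for a predictable $\alpha$, and Lemma B.1 gives $|\alpha|\le2e^2$. After expanding the definition of $\xi$, this sum is hedged by Lemmas B.2(b) and B.3(a).

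Thus $\sum_v|\Delta f(v)|$ is hedged. Every linear coefficient used above is an explicit function of the stored kernels and arrays, and requires at most a matrix inversion. Their total $\Lambda$ is therefore computable in polynomial time. □

## C A LOWER BOUND FOR DETERMINISTIC ALGORITHMS

The following construction combines the adaptive insertion across a split used by Anonymous (2027) with the ring argument of Avin et al. (2020).

**Theorem C.1.** *Let $\alpha\ge1$ and $s\ge12$ be integers, and put $n=144\alpha s^2$. Consider any deterministic algorithm that maintains an $\alpha$-approximate hierarchy. For every even $Q$, there are an initial graph and $Q$ vertex updates, with at most $n+3$ active vertices, on which the algorithm has relocation recourse at least $Qs/16$. An offline $2$-approximate sequence has recourse at most $Q$ on the same updates.*

*Proof.* Start with $n$ isolated vertices, arranged in a cyclic order, and two more vertices joined by an edge of weight $s^3$. A *request* inserts a hub with unit edges to an interval $I$ of $s$ consecutive cycle vertices, and then deletes the hub. At all times, $2s^3\le\mathrm{OPT}\le3s^3$.

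Before a request, restrict the algorithm's hierarchy to the cycle vertices. It has a cluster $S$ with $n/3\le|S|\le2n/3$. Shifting an interval by one position changes its intersection with $S$ by at most one vertex. Some interval $I$ therefore satisfies $s/4\le|I\cap S|\le3s/4$, and the adversary requests it.

After the insertion, the algorithm's cost is at most $3\alpha s^3$. Let $C$ be the largest cluster that contains the hub and has size at most $24\alpha s^2=n/6$. Each vertex of $I\setminus C$ contributes more than $24\alpha s^2$ to the cost, so there are at most $s/8$ such vertices. Consequently, each of the sets $S\cap C$, $C\setminus S$ and $S\setminus C$ contains at least $s/8$ cycle vertices.

If fewer than $s/8$ leaves are removed, the restrictions of $S$ and $C$ remain neither nested nor disjoint. They cannot both be clusters of one hierarchy. Each of the $Q/2$ requests thus has recourse at least $s/8$.

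The offline sequence divides the cycle into arcs of length $s^2$ and makes each arc a cluster. It keeps the endpoints of the heavy edge as siblings. If $I$ lies within an arc, it places the hub in that cluster. The cost is then at most $2s^3+s(s^2+1)\le4s^3$. Otherwise, it gathers $I$ and the hub into one cluster and restores the arcs after the deletion. This also costs at most $4s^3$ and uses at most $2s$ relocations.

For a uniformly random rotation of the arcs, a given interval crosses an arc boundary with probability at most $1/s$. Some rotation therefore uses at most two relocations per request on average, and at most $Q$ in total. □
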